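# THE CRITICAL RETRACTION LEVEL OF KERNEL ESTIMATES OF A REGRESSION FUNCTION AND THE KERNEL WHICH MAXIMIZES IT

Claude

*Autonomous unpublished manuscript*

## Summary

A regression estimate based on a kernel of order $s\ge3$ has a denominator which can vanish, and it is therefore retracted to an interval $[-c_n,c_n]$. We ask how large $c_n$ may be, and which kernel allows it to be largest. We consider one regressor, one windowwidth $\delta$, and kernels on $[-1,1]$ satisfying a regularity condition which holds for all polynomial kernels. The error is measured at a point $x$ where the regressor density $g$ and the conditional variance are positive, under local continuity and third moment conditions.

The critical level is $\log c_n\sim n\delta g(x)I(K)$, where $I(K)=\max_{\theta\ge0}\int(1-e^{-\theta K})$. Below it the mean square error has its classical asymptotic value, and above it the mean square error tends to infinity. An exact asymptotic expression covering the transition is obtained. For every $s\ge3$, exactly one kernel of order $s$ on $[-1,1]$ maximizes $I(K)$, and it is a constant multiple of the logarithm of a polynomial. The maximum is $\pi j^2J_1(j)^2/(2s)+O(s^{-2})$, where $j$ is the first positive zero of the Bessel function $J_0$.

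*Key words and phrases:* Regression curve, retraction, mean square error, higher order kernel, optimal kernel, entropy, Laguerre polynomials.

## 1. Introduction

The kernel estimate of a regression curve $r(x)=\mathrm E(Y|X=x)$ is a ratio $\hat h/\hat g$, whose denominator estimates the density $g$ of $X$. When the curves involved are smooth, the bias can be reduced by using a kernel with several vanishing moments. Such a kernel takes negative values. The terms of $\hat g$ can then cancel, and the ratio can be enormous although the window contains many observations.

Singh and Ahmad [12] met this difficulty by retracting the ratio to $[-c_n,c_n]$, with $c_n\to\infty$. For a kernel of order $s$ and the usual windowwidth, they bounded the mean square error by $O(c_n^2n^{-2s/(1+2s)})$. They accordingly required $c_n=o(n^{s/(1+2s)})$ and suggested logarithmic levels. They also raised the problem of an exact expression for the mean square error.

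Later moment bounds do not locate the critical level. Doukhan and Lang [5] treat the ratio for nonnegative kernels and point out that their method fails for kernels of higher order. Comte and Marie [4] allow such kernels, but their bound contains the inverse square of the level at which the denominator is cut off. For the local linear estimator, Hall and Marron [7] determined how small a shrinkage parameter may be without spoiling the classical formula. That is the closest earlier result of the kind sought here, but it concerns sparseness of the design rather than cancellation among weights. Large deviation principles for $\hat g$ and $\hat h/\hat g$ with a given kernel are due to Louani [10] and to Mokkadem, Pelletier and Thiam [11]. They do not give the mean square error, which depends on the density of $\hat g$ in a very small neighborhood of zero.

We find that the critical level is exponentially large, with an exponent depending on the kernel. This leads to a question which, as far as we know, has not been considered: *which kernel of a given order needs the least retraction?* The classical optimal kernels of Gasser, Müller and Mammitzsch [6] are polynomials. The answer here is the logarithm of a polynomial. For orders three and four it is

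$$K(y)=-\tfrac14(1+3\log|y|),\qquad |y|\le1 .$$

Some of our tools are well known. Exponential tilting combined with a local limit theorem goes back at least to Bahadur and Ranga Rao [2]. The duality between exponential integrals and entropy is standard (Borwein and Lewis [3]), and Juditsky and Nemirovski [8] construct linear estimates from a closely related duality. Duality alone permits an optimal "kernel" containing point masses, and the main step in Section 4 is to exclude them.

Section 2 defines the estimator and the exponent of a kernel. Section 3 gives the mean square error and the critical level. Section 4 determines the best kernel of each order. Section 5 determines its behavior for large orders, by solving an entropy problem for trigonometric polynomials exactly. Section 6 contains remarks on the choice of $c_n$ and $K$.

Limits are taken as $n\to\infty$ unless otherwise stated, and $a_n\sim b_n$ means $a_n/b_n\to1$. Integrals involving a kernel or an algebraic polynomial are over $[-1,1]$. The letter $C$ denotes constants not depending on $n$.

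## 2. The retracted estimator and the exponent of a kernel

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $g$. Put $\sigma^2(u)=\operatorname{var}(Y|X=u)$. We fix a point $x$ and assume the following.

**(A)** The functions $g$, $r$ and $\sigma^2$ are continuous at $x$, $g(x)>0$, $\sigma^2(x)>0$, and $\mathrm E(|Y|^3|X=u)$ is bounded for $u$ near $x$.

When no argument is shown, $g$, $r$ and $\sigma$ are evaluated at $x$.

For $s\ge3$, let $\mathcal K_s$ be the class of Borel functions $K$ which vanish outside $[-1,1]$, are bounded below, and satisfy

$$\int|K|^3<\infty,\qquad \int K=1,\qquad \int y^iK(y)\,dy=0\quad(1\le i\le s-1).\tag{2.1}$$

We do not require an upper bound, since the best kernel will have none.

Call $K$ *regular* if the image under $K$ of Lebesgue measure on $[-1,1]$ has a density in $L^p$ for some $p\in(1,2]$. Every polynomial member of $\mathcal K_s$ is regular. Indeed it is nonconstant, and a point $y_0$ at which $K-K(y_0)$ vanishes to order $k$ contributes a density $O(|t-K(y_0)|^{-1+1/k})$.

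Let $\delta=\delta_n\to0$ and $m=n\delta\to\infty$. Define

$$\hat h=\frac1m\sum_{i=1}^nY_iK\Big(\frac{X_i-x}\delta\Big),\qquad \hat g=\frac1m\sum_{i=1}^nK\Big(\frac{X_i-x}\delta\Big).$$

For a sequence $c_n\to\infty$, let $\hat r$ be the point of $[-c_n,c_n]$ nearest to $\hat h/\hat g$, with $\hat r=0$ if $\hat g=0$. This is the estimator of [12] with its two windowwidths taken equal.

For $K\in\mathcal K_s$ put

$$\Lambda(\theta)=\int(1-e^{-\theta K(y)})\,dy,\qquad I(K)=\max_{\theta\ge0}\Lambda(\theta).\tag{2.2}$$

The function $\Lambda$ is strictly concave, with $\Lambda(0)=0$ and $\Lambda'(0)=1$. Since $\int y^2K=0$, the kernel is negative on a set of positive measure, so $\Lambda(\theta)\to-\infty$ as $\theta\to\infty$. The maximum is therefore positive and is attained at a unique $\theta_*>0$.

Let $\Phi(a)=a\log a-a+1\ge0$, with $\Phi(0)=1$. Applying $\log z\le z-1$ to $z=\sqrt{b/a}$ gives

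$$\Phi(a)\ge1-b+a\log b+(\sqrt a-\sqrt b)^2\qquad(a\ge0,\ b>0).\tag{2.3}$$

Let $\mathcal P_s$ be the set of polynomials of degree at most $s-1$ which are nonnegative on $[-1,1]$ and vanish at $0$. Put $D(P)=\int\Phi(P(y))\,dy$.

If $K\in\mathcal K_s$ and $P\in\mathcal P_s$, then $\int KP=P(0)=0$. Taking $a=P$ and $b=e^{-\theta_*K}$ in (2.3), we get

$$I(K)+\int\big(\sqrt P-e^{-\theta_*K/2}\big)^2\le D(P).\tag{2.4}$$

In particular, the choice $P=y^2$ shows that $I(K)\le8/9$.

## 3. Exact asymptotic mean square error and the critical level

Throughout this section (A) holds and $K$ is a regular member of $\mathcal K_s$, $s\ge3$. Write

$$W=K((X-x)/\delta),\qquad Z=W(Y-r).$$

Let $S$ and $T$ be the sums of the $n$ sample values of $W$ and $Z$, so that $\hat h/\hat g-r=T/S$. The classical expression for the mean square error is

$$A_n=\Big(\frac{\mathrm E\hat h}{\mathrm E\hat g}-r\Big)^2+\frac{\sigma^2\int K^2}{mg}.$$

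Let $\rho_n=\min_{\theta\ge0}\mathrm Ee^{-\theta W}$, attained at $\theta_n$, and put

$$b=\frac n{\rho_n}\mathrm E(Ze^{-\theta_nW}),\qquad v=\frac n{\rho_n}\mathrm E(W^2e^{-\theta_nW}),\qquad \tau_n=\frac b{\sigma\sqrt v}.$$

With $\xi$ a standard normal variable, define

$$B_n=\frac{4\sigma}{\sqrt{2\pi}}\,c_n\rho_n^n\,\mathrm E|\xi+\tau_n| .$$

**THEOREM 3.1.** *We have*

$$\rho_n^n=\exp\{-mg(I(K)+o(1))\},\qquad \tau_n=o(\sqrt m).\tag{3.1}$$

*If $\limsup\,(\log c_n)/(mg)<2-I(K)$, then*

$$\mathrm E(\hat r-r)^2\sim A_n+B_n.\tag{3.2}$$

The proof rests on three lemmas. We write $\Delta=\hat r-r$ and take $n$ so large that $c_n>|r|$. For $S\ne0$ we then have

$$\min\{T^2/S^2,(c_n-|r|)^2\}\le\Delta^2\le\min\{T^2/S^2,(c_n+|r|)^2\}.\tag{3.3}$$

**LEMMA 3.1.** *The relations (3.1) hold, $\theta_n\to\theta_*$, and $\mathrm E(\Delta^2;|S|>1/m)\sim A_n$.*

PROOF. We have $\mathrm Ee^{-\theta W}=1-\delta\Lambda_n(\theta)$, where

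$$\Lambda_n(\theta)=\int(1-e^{-\theta K(y)})g(x+\delta y)\,dy\to g\Lambda(\theta).$$

These functions are concave, so their maximizers and maxima converge. This gives $\theta_n\to\theta_*$ and the first part of (3.1). By (A), $b=o(m)$ and $v$ is of exact order $m$, which gives the second part.

Again by (A),

$$\mathrm ES\sim mg,\qquad \mathrm ET=o(m),\qquad \operatorname{var}S=O(m),\qquad \operatorname{var}T\sim mg\sigma^2\int K^2 .$$

Hence $\mathrm ET^2/(\mathrm ES)^2\sim A_n$. Also $S/\mathrm ES\to1$ and $T/S\to0$ in probability, so $\Delta=T/S$ with probability tending to one.

Rosenthal's inequality gives $\mathrm E|T-\mathrm ET|^3=O(m^{3/2})$. Thus $T^2/\mathrm ET^2$ is uniformly integrable. On the event $S\ge\mathrm ES/2$ we have $\Delta^2\le4T^2/(\mathrm ES)^2$. It follows that $\mathrm E(\Delta^2;S\ge\mathrm ES/2)\sim A_n$.

Now fix $\theta>0$ so small that $\Lambda(\theta)>3\theta/4$. Expanding $T^2$ and using independence gives $\mathrm E(T^2e^{-\theta S})=O(m^2)(\mathrm Ee^{-\theta W})^n$. Therefore

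$$\mathrm E(\Delta^2;|S|>1/m,\ S<\mathrm ES/2)\le m^2\,\mathrm E\big(T^2e^{\theta(\mathrm ES/2-S)}\big)\le e^{-\theta mg/4+o(m)}.$$

This is $o(A_n)$, because $mA_n$ is bounded away from zero. ∎

Let $Q$ be the probability measure with $dQ=\rho_n^{-n}e^{-\theta_nS}\,d\Pr$. Under $Q$ the observations are still independent and identically distributed. For large $n$ we have $\theta_n>0$, and so $\mathrm E(We^{-\theta_nW})=0$. Consequently

$$\mathrm E_QS=0,\qquad \mathrm E_QS^2=v,\qquad \mathrm E_QT=b .$$

Let $N$ be the number of $X_i$ in $[x-\delta,x+\delta]$. Put

$$w=\sigma\sqrt v+|b|,\qquad V=T/w,\qquad q=p/(p-1),\qquad k_0=2\lceil q\rceil .$$

**LEMMA 3.2.** *For large $n$ and every $u\ge0$, the measure $Q(N\ge k_0,\ |V|>u,\ S\in\cdot\,)$ has a density $f_{n,u}$ satisfying*

$$\sqrt v\,f_{n,u}\le C/(1+u^2).\tag{3.4}$$

*Suppose further that $b/w\to\alpha$, and let $V_\infty=\alpha+(1-|\alpha|)\xi$. If $\Pr(|V_\infty|=u)=0$, then*

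$$\operatorname*{ess\,sup}_{|t|\le1}\big|\sqrt{2\pi v}\,f_{n,u}(t)-\Pr(|V_\infty|>u)\big|\to0.\tag{3.5}$$

PROOF. All expectations in this proof are under $Q$. The variable $N$ is binomial, with mean $\mu$ of exact order $m$. Given $N=k$, the pair $(S,T)$ is a sum of $k$ independent copies of a pair $(W',Z')$, distributed as $(W,Z)$ given $|X-x|\le\delta$.

Under this conditioning, $(X-x)/\delta$ has density proportional to $e^{-\theta_nK(y)}g(x+\delta y)$. These densities are uniformly bounded and converge in $L^1$. By regularity, the densities of $W'$ are bounded in $L^p$ and converge in $L^1$. By (A), the third absolute moments of $W'$ and $Z'$ are bounded, and for some $\omega>0$,

$$\mathrm EW'=0,\quad \mathrm EW'^2\to\omega^2,\quad \mathrm EZ'\to0,\quad \mathrm EW'Z'\to0,\quad \mathrm EZ'^2\to\sigma^2\omega^2.\tag{3.6}$$

Moreover $v=\mu\,\mathrm EW'^2$ and $b=\mu\,\mathrm EZ'$.

Let $\chi(a,\beta)=\mathrm E\exp(iaW'+i\beta Z')$. For fixed $\beta$, this is the Fourier transform of a function dominated in modulus by the density of $W'$. The Hausdorff–Young inequality therefore gives $\int_{\mathbb R}|\chi(a,\beta)|^q\,da\le C$.

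There are also $a_0,\epsilon>0$ and $\gamma<1$ such that, for large $n$ and $|\beta|\le\epsilon$,

$$|\chi(a,\beta)|\le e^{-\epsilon a^2}\quad(|a|\le a_0),\qquad |\chi(a,\beta)|\le\gamma\quad(|a|>a_0).$$

The first bound follows from (3.6) and Taylor's formula. For $\beta=0$, the second follows from the $L^1$ convergence of the densities and the Riemann–Lebesgue lemma. It extends to small $\beta$ because $|\chi(a,\beta)-\chi(a,0)|\le|\beta|\,\mathrm E|Z'|$.

Thus, for $k\ge q$, $|\beta|\le\epsilon$ and $M\ge0$,

$$\sqrt k\int_{|a|>M/\sqrt k}|\chi(a,\beta)|^k\,da\le\int_{|a|>M}e^{-\epsilon a^2}da+C\sqrt k\,\gamma^{k-q}.\tag{3.7}$$

In particular, a sum of $k\ge q$ copies of $W'$ has a density bounded by $C/\sqrt k$.

Given $N=k\ge k_0$, divide the summands into two nearly equal groups, and write $V=V_1+V_2$ accordingly. We have $1+V^2\le1+2V_1^2+2V_2^2$. Since $w\ge|b|$ and $w^2\ge\sigma^2v$, we also have $\mathrm EV_i^2\le C(1+k^2/\mu^2)$. In the term containing $V_i^2$, apply the density bound to the other group, which is independent of $V_i$.

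It follows that $\sqrt v$ times the density of $Q(|V|>u,\ S\in\cdot\mid N=k)$ is at most

$$\frac C{1+u^2}\Big(\frac\mu k\Big)^{1/2}\Big(1+\frac{k^2}{\mu^2}\Big).$$

The variable $(\mu/N)^{1/2}(1+N^2/\mu^2)1\{N\ge k_0\}$ is bounded in $L^2(Q)$, because $\mathrm E(\mu/N;N\ge1)\le2$ and $\mathrm E(N/\mu)^3\le C$. Averaging over $N$ proves (3.4). It also shows that values with $|N/\mu-1|>\mu^{-1/4}$ are negligible in (3.5). So it suffices to prove (3.5) conditionally on $N=k_n$, for an arbitrary sequence with $k_n/\mu\to1$.

Let $f$ be the conditional density of $S$. For almost every $t$ and all $\beta$, Fourier inversion gives

$$\sqrt v\,f(t)\,\mathrm E(e^{i\beta V}|S=t,N=k_n)=\frac1{2\pi}\int_{\mathbb R}e^{-iat/\sqrt v}\,\chi(a/\sqrt v,\beta/w)^{k_n}\,da.$$

By (3.6) and Lyapunov's theorem, the power of $\chi$ tends to $e^{-a^2/2}\,\mathrm Ee^{i\beta V_\infty}$. The tails of the integral are controlled by (3.7). Hence the right side tends to $(2\pi)^{-1/2}\mathrm Ee^{i\beta V_\infty}$, uniformly for $|t|\le1$.

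Take any sequence $t_n\in[-1,1]$ outside the exceptional null sets. The case $\beta=0$ gives $\sqrt{2\pi v}\,f(t_n)\to1$. By Lévy's continuity theorem, the law of $V$ given $S=t_n$ and $N=k_n$ tends to that of $V_\infty$. This proves (3.5). ∎

**LEMMA 3.3.** *If $c_n\ge m^3$, then $\mathrm E(\Delta^2;\ N\ge k_0,\ |S|\le1/m)\sim B_n$.*

PROOF. Passing to subsequences, we may assume that $b/w\to\alpha$. On the event in question, $d\Pr/dQ=\rho_n^n(1+o(1))$ uniformly, and $S\ne0$ almost surely. By (3.3) it is enough to evaluate

$$H_n=\mathrm E_Q\big(\min\{T^2/S^2,c^2\};\ N\ge k_0,\ |S|\le1/m\big)$$

for $c=c_n\pm|r|$. We use the identity

$$\min\Big\{\frac{w^2V^2}{t^2},c^2\Big\}=\int_0^\infty1\{|V|>u\}\,1\{wu<c|t|\}\,\frac{2w^2u}{t^2}\,du .$$

It gives

$$H_n=\int_0^\infty\int_{wu/c<|t|\le1/m}\frac{2w^2u}{t^2}\,f_{n,u}(t)\,dt\,du .$$

In the inner integral, the weight $2w^2u/t^2$ has total mass $4cw(1-mwu/c)_+$. Since $w=O(m)$, we have $mw/c\to0$. Lemma 3.2 and dominated convergence now yield

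$$H_n=\frac{4cw}{\sqrt{2\pi v}}\big(\mathrm E|V_\infty|+o(1)\big).$$

Finally, $\mathrm E|V_\infty|>0$ and $w\,\mathrm E|V_\infty|\sim\mathrm E|b+\sigma\sqrt v\,\xi|=\sigma\sqrt v\,\mathrm E|\xi+\tau_n|$. ∎

PROOF OF THEOREM 3.1. By Lemma 3.1, only the event $|S|\le1/m$ remains to be considered.

Along the indices with $c_n<m^3$, its contribution is at most $4m^6e^{\theta_n/m}\rho_n^n$. By (3.1), both this quantity and $B_n$ are $o(A_n)$.

Along the other indices, Lemma 3.3 applies. Under $\Pr$, the variable $N$ is binomial with mean $(2+o(1))mg$, so

$$\mathrm E(\Delta^2;N<k_0)\le4c_n^2\Pr(N<k_0)\le c_n^2\,e^{-(2+o(1))mg}.$$

By (3.1) and the hypothesis on $c_n$, this is $o(c_n\rho_n^n)$, and hence $o(B_n)$. ∎

**COROLLARY 3.1.** (*Critical level*). *For an arbitrary sequence $c_n\to\infty$,*

$$\mathrm E(\hat r-r)^2\sim A_n\iff c_n\rho_n^n(1+|\tau_n|)=o(A_n),$$

$$\mathrm E(\hat r-r)^2\to0\iff c_n\rho_n^n(1+|\tau_n|)\to0 .$$

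*In particular, the mean square error is asymptotic to $A_n$ if $\limsup\,(\log c_n)/(mg)<I(K)$. It tends to infinity if $\liminf\,(\log c_n)/(mg)>I(K)$.*

PROOF. Recall that $I(K)\le8/9$. Along the indices with $c_n\le e^{mg}$, Theorem 3.1 applies. Here $A_n\to0$, and $\mathrm E|\xi+\tau_n|$ is of exact order $1+|\tau_n|$.

Along the other indices, $c_n\rho_n^n\to\infty$. The mean square error also tends to infinity there, since it does so at the level $e^{mg}$ and $|\Delta|$ is nondecreasing in the level once the level exceeds $|r|$. ∎

*Remark 3.1.* If $r$ is constant near $x$, then $\tau_n=0$, and (3.2) reads

$$\mathrm E(\hat r-r)^2\sim\frac{\sigma^2\int K^2}{n\delta g}+\frac4\pi\,\sigma c_n\rho_n^n .$$

*Remark 3.2.* Markov's inequality gives $\Pr(S\le0)\le\rho_n^n$. Lemma 3.2 with $u=0$ gives $\Pr(-1\le S\le0)\ge\rho_n^n/(C\sqrt m)$. Thus $I(K)$ is also the large deviation exponent of the event $\hat g\le0$ (compare [10]). Maximizing $I(K)$ is the same as making a negative density estimate as unlikely as possible on the exponential scale.

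## 4. The best kernel of a given order

Put $I_s=\sup\{I(K):K\in\mathcal K_s\}$ and $d=\lceil s/2\rceil-1$, so that $s$ is $2d+1$ or $2d+2$.

**THEOREM 4.1.** *Let $s\ge3$. The functional $D$ has a unique minimizer $P_s$ on $\mathcal P_s$. This polynomial is even, its zero at the origin is exactly double, and $0<P_s(y)<e$ for $0<|y|\le1$. The function*

$$K_s^*(y)=\frac{\log P_s(y)}{\int\log P_s},\qquad 0<|y|\le1,\tag{4.1}$$

*extended by zero, is a regular member of $\mathcal K_s$. Up to null sets it is the only maximizer of $I$ on $\mathcal K_s$, and*

$$I_s=I(K_s^*)=D(P_s).$$

*The supremum of $I$ over the polynomial members of $\mathcal K_s$ is also $I_s$.*

The functional $D$ is continuous, strictly convex and coercive on the closed finite dimensional cone $\mathcal P_s$. So it has a unique minimizer $P=P_s$, which is even by symmetry. Since $D(0)=2>D(y^2)$, the minimizer is not zero.

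Let $\mathcal E$ be the space of even polynomials of degree at most $2d-2$. Then $P=y^2G$, where $G\in\mathcal E$ is nonnegative on $[-1,1]$. Define

$$\mathcal L(R)=\int y^2R(y)\log P(y)\,dy,\qquad R\in\mathcal E .$$

The theorem will follow from the next two lemmas.

**LEMMA 4.1.** *If $R\in\mathcal E$ is nonnegative at every zero of $G$ in $[-1,1]$, then $\mathcal L(R)\ge0$.*

PROOF. Let $P_1\in\mathcal P_s$. By convexity and monotone convergence, the right derivative of $D((1-t)P+tP_1)$ at $t=0$ is $\int(P_1-P)\log P$. This derivative must be nonnegative.

Taking $P_1=0$ and $P_1=2P$ gives $\mathcal L(G)=0$. It follows that $\mathcal L$ is nonnegative on those members of $\mathcal E$ which are nonnegative on $[-1,1]$.

For $R$ as in the statement and $\epsilon>0$, compactness gives an $M$ such that $R+\epsilon+MG\ge0$ on $[-1,1]$. Hence $\mathcal L(R)\ge-\epsilon\mathcal L(1)$. Now let $\epsilon\to0$. ∎

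**LEMMA 4.2.** *We have $G(0)>0$, and $0<P(y)<e$ for $0<|y|\le1$.*

PROOF. Put $H=\Phi(P)$. This function is even and absolutely continuous, with $H(0)=1$. It is not constant, since $D(P)<2$. On $(-1,1)$ it is continuously differentiable, with $H'=P'\log P$, interpreted as $0$ at the zeros of $P$.

Note that $\Phi(a)<1$ exactly when $0<a<e$. So if the lemma is false, $H$ attains its maximum over $[-1,1]$ at a point $c\in[0,1]$ such that either $c>0$, or $c=0$ and $G(0)=0$.

Since $H(c)\ge1$, either $P(c)=0$ or $P(c)\ge e$. In both cases $P'(c)=0$ if $c<1$. Define

$$\varphi(y)=\frac{y(1-y^2)}{y^2-c^2}=-y+\frac{1-c^2}2\Big(\frac1{y-c}+\frac1{y+c}\Big),$$

$$R(y)=\frac{\varphi(y)P'(y)}{y^2}=\frac{(1-y^2)P'(y)}{y(y^2-c^2)} .$$

The second form of $\varphi$ shows that $\varphi'<0$ away from its poles.

If $c<1$, the odd polynomial $P'$ is divisible by $y(y^2-c^2)$. For $c=0$ this uses $G(0)=0$. If $c=1$, then $R=-P'/y$. In every case $R\in\mathcal E$.

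We check the sign of $R$ at a zero $z\in[0,1]$ of $G$.

- If $z\ne c$, then $R(z)=0$. For $z=1$ this comes from the factor $1-y^2$. For $0<z<1$ it comes from $P'(z)=0$. For $z=0$ it comes from $P'(y)=O(y^3)$.
- If $z=c<1$, then $P'$ and $\varphi$ are both positive immediately to the right of $c$. Hence $R(c)\ge0$.
- If $z=c=1$, then $P'$ and $\varphi$ are both negative immediately to the left of $1$. Hence $R(1)\ge0$.

Lemma 4.1 therefore gives $\mathcal L(R)\ge0$.

On the other hand, integration by parts on the intervals between the poles of $\varphi$ gives

$$\mathcal L(R)=\int\varphi H'=\int\big(-\varphi'(y)\big)\big(H(y)-H(c)\big)\,dy<0 .$$

All boundary terms vanish. If $c<1$, then $\varphi(\pm1)=0$, and $H(y)-H(c)=o(|y\mp c|)$ near $\pm c$. If $c=1$, there are no poles and $H(\pm1)=H(c)$. This contradiction proves the lemma. ∎

PROOF OF THEOREM 4.1. By Lemma 4.2, $G$ has no zero in $[-1,1]$. Lemma 4.1 thus applies to both $R$ and $-R$ for every $R\in\mathcal E$, so $\mathcal L=0$. Together with symmetry, this gives

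$$\int y^i\log P(y)\,dy=0\qquad(1\le i\le2d+1).\tag{4.2}$$

In particular $\int P\log P=0$, so that $D(P)=\int(1-P)$. Put $\Theta=-\int\log P$. Then $\Theta\ge\int(1-P)=D(P)>0$. Hence $K_s^*=-\Theta^{-1}\log P$ belongs to $\mathcal K_s$.

Near the origin, the derivative of $K_s^*$ is bounded away from zero in modulus. Elsewhere on $[-1,1]$ the kernel is analytic, with finitely many critical points. It is therefore regular.

Since $e^{-\Theta K_s^*}=P$, we have $I(K_s^*)\ge\int(1-P)=D(P)$. By (2.4), $I(K)\le D(P)$ for every $K\in\mathcal K_s$, and equality forces $\theta_*K=-\log P$ almost everywhere. As $\int K=1$, this means $K=K_s^*$.

For the last assertion, truncate $K_s^*$ from above and apply the Weierstrass theorem. This gives polynomials which are uniformly bounded below on $[-1,1]$ and converge to $K_s^*$ in $L^1$. The conditions (2.1) can be restored by adding polynomials of degree at most $s-1$ which tend uniformly to zero. The function $k\mapsto e^{-\Theta k}$ is Lipschitz on each half-line bounded below, so the corresponding values of $\Lambda(\Theta)$ tend to $D(P)$. ∎

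*Remark 4.1.* For $s=3,4$ we have $P_s=ay^2$, and (4.2) gives $a=e^{2/3}$. Thus

$$K_4^*(y)=-\tfrac14(1+3\log|y|),\qquad I_3=I_4=2-\tfrac23e^{2/3}=0.7015\ldots$$

For comparison, numerical evaluation gives $I(K)\approx0.61$ for the minimum variance kernel $K(y)=\frac38(3-5y^2)$.

*Remark 4.2.* The number $D(P)$ is the Kullback–Leibler divergence of a Poisson process with intensity $P$ from one with intensity $1$. So $P_s$ is the polynomial intensity vanishing at the center of the window which is hardest to distinguish from a flat one. Up to an affine change, the estimate $\hat g$ based on $K_s^*$ is the log likelihood ratio between these two processes.

## 5. Dependence on the order

Let $L_k(t)=\sum_{i=0}^k\binom ki(-t)^i/i!$ be the Laguerre polynomial. For $k\ge1$, let $\lambda_k$ be its smallest zero, and put

$$\varepsilon_k=\int_0^{\lambda_k}e^{-t}L_k(t)^2\,dt .$$

Let $j=2.4048\ldots$ be the first positive zero of $J_0$.

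**THEOREM 5.1.** *For every $s\ge3$, with $d=\lceil s/2\rceil-1$,*

$$\pi\varepsilon_{d+1}-\frac\pi{12}\lambda_{d+1}^3\le I_s\le\pi\varepsilon_d.\tag{5.1}$$

*As $s\to\infty$,*

$$I_s=\frac{\pi j^2J_1(j)^2}{2s}+O(s^{-2})=\frac{2.4483\ldots}{s}+O(s^{-2}),\tag{5.2}$$

*and, uniformly for $u$ in bounded sets,*

$$P_s(u/s)\to u^2\Big|\int_0^1J_0(j\sqrt t)\,e^{iut}\,dt\Big|^2.\tag{5.3}$$

We first solve the corresponding problem on the circle. Put $\ell_k(t)=e^{-t/2}L_k(t)$ and $\ell_{-1}=0$. We use three classical facts (Szegő [13], Sections 3.3 and 5.1). The zeros of $L_k$ are positive and simple, and $\lambda_k$ decreases with $k$. Next, $tL_k'=k(L_k-L_{k-1})$. Finally,

$$\sum_{k\ge0}\big(\ell_k(t)-\ell_{k-1}(t)\big)z^k=\exp\Big(-\frac t2\,\frac{1+z}{1-z}\Big),\qquad|z|<1.\tag{5.4}$$

For $d\ge1$, set $a_k=\ell_k(\lambda_d)-\ell_{k-1}(\lambda_d)$ and

$$p_d(z)=\sum_{k=0}^da_kz^k=(1-z)\sum_{k=0}^{d-1}\ell_k(\lambda_d)z^k,\qquad F_d(t)=|p_d(e^{it})|^2 .$$

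The two forms of $p_d$ agree because $\ell_d(\lambda_d)=0$.

**LEMMA 5.1.** *For every trigonometric polynomial $R$ of degree at most $d$,*

$$\frac1{2\pi}\int_{-\pi}^\pi R\log F_d=-\lambda_dR(0).\tag{5.5}$$

*Moreover,*

$$\frac1{2\pi}\int_{-\pi}^\pi\Phi(F_d)=\frac1{2\pi}\int_{-\pi}^\pi(1-F_d)=\varepsilon_d.\tag{5.6}$$

*Every nonnegative trigonometric polynomial $F$ of degree at most $d$ which has a real zero satisfies $(2\pi)^{-1}\int_{-\pi}^\pi\Phi(F)\ge\varepsilon_d$, with equality only for translates of $F_d$.*

PROOF. For $1\le k\le d$, the derivative $L_k'$ is negative on $[0,\lambda_k]$, and this interval contains $\lambda_d$. Hence $a_k<0$. Since $\sum_{k=0}^da_k=0$,

$$\operatorname{Re}p_d(z)=\sum_{k=1}^d|a_k|(1-\operatorname{Re}z^k)>0\qquad(|z|\le1,\ z\ne1).$$

Also $p_d'(1)<0$. So $p_d/(1-z)$ has no zero in the closed unit disc. It follows that $\log p_d$ is analytic in the open disc and converges radially in $L^1$.

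By (5.4), $p_d$ is the Taylor polynomial of degree $d$ of an exponential. Therefore

$$\log p_d(z)=-\tfrac12\lambda_d-\lambda_d(z+\dots+z^d)+O(z^{d+1}).$$

Thus all Fourier coefficients of $\log F_d=2\operatorname{Re}\log p_d$ with indices between $-d$ and $d$ equal $-\lambda_d$. This is (5.5). Taking $R=F_d$ gives the first equality in (5.6).

Differentiating (5.4) in $t$ gives $(\ell_k-\ell_{k-1})'=-\frac12(\ell_k+\ell_{k-1})$. Hence

$$\frac{d}{dt}\sum_{k=0}^d(\ell_k-\ell_{k-1})^2=-\ell_d^2 .$$

The sum equals $1$ at $t=0$, so $\sum a_k^2=1-\varepsilon_d$. Parseval's formula completes the proof of (5.6).

For the last assertion, translate $F$ so that $F(0)=0$. Integrate (2.3) with $a=F$ and $b=F_d$, and use (5.5) and (5.6). ∎

*Remark 5.1.* A related extremal problem is the entropy conjecture of Agler and McCarthy [1], proved by Lei and Zhang [9]. It concerns $|p|^2$ when *all* zeros of $p$ lie on the unit circle. Lemma 5.1 requires only one such zero. For $d=1$ the two problems are equivalent.

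PROOF OF THEOREM 5.1. The substitution $y=\sin(t/2)$ identifies the even members $P$ of $\mathcal P_s$ with the nonnegative cosine polynomials $F$ of degree at most $d$ which vanish at $0$. Under this substitution,

$$D(P)=\frac12\int_{-\pi}^\pi\Phi(F(t))\cos(t/2)\,dt .$$

Taking $F=F_d$ and using $\cos(t/2)\le1$ gives the upper bound in (5.1).

Now let $F$ correspond to $P_s$, and use $\cos(t/2)\ge\cos^2(t/2)$. The product $F(t)\cos^2(t/2)$ has degree at most $d+1$ and vanishes at $0$. By (5.5) it is orthogonal to $\log F_{d+1}$. Thus (2.3) gives

$$I_s\ge\frac12\int_{-\pi}^\pi(1-F_{d+1})\cos^2\frac t2\,dt+\frac12\int_{-\pi}^\pi\big(\sqrt F-\sqrt{F_{d+1}}\big)^2\cos^2\frac t2\,dt.\tag{5.7}$$

By (5.6), the first term on the right equals

$$\pi\varepsilon_{d+1}-\frac\pi2+\frac18\int_{-\pi}^\pi\big|(1-e^{it})p_{d+1}(e^{it})\big|^2dt .$$

Write $\lambda=\lambda_{d+1}$. The first two coefficients of $(1-z)p_{d+1}$ are $e^{-\lambda/2}$ and $-(1+\lambda)e^{-\lambda/2}$. By Parseval's formula, the last term is at least

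$$\frac\pi2e^{-\lambda}\Big(1+\lambda+\frac{\lambda^2}2\Big)\ge\frac\pi2\Big(1-\frac{\lambda^3}6\Big).$$

This proves (5.1).

Next compare the power series of $L_k$ and $J_0$, using $|1-i!\binom kik^{-i}|\le i^2/k$. This gives

$$L_k(t)=J_0(2\sqrt{kt})+O(t)\tag{5.8}$$

uniformly for $k\ge0$ and $t\ge0$ with $kt$ bounded. The zero $j$ is simple, so $d\lambda_d=j^2/4+O(1/d)$. Consequently

$$\varepsilon_d=\frac1{2d}\int_0^juJ_0(u)^2\,du+O(d^{-2})=\frac{j^2J_1(j)^2}{4d}+O(d^{-2}).$$

Since $d=s/2+O(1)$, relation (5.2) follows from (5.1).

The two bounds in (5.1) differ by $O(s^{-2})$. Hence the second term on the right of (5.7) is $O(s^{-2})$. Substituting $t=2u/s$, we find that

$$\sqrt{F(2u/s)}-\sqrt{F_{d+1}(2u/s)}\to0$$

in $L^2$ on bounded intervals. By (5.8) and the second form of $p_{d+1}$, a Riemann sum argument shows that $F_{d+1}(2u/s)$ tends locally uniformly to the right side of (5.3).

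By Theorem 4.1 we have $0\le F<e$, so Bernstein's inequality gives $|F'|\le ed$. The functions $F(2u/s)$ are therefore equicontinuous, and they converge locally uniformly to the same limit. Since $P_s(u/s)=F(2\arcsin(u/s))$, this proves (5.3). ∎

## 6. Some concluding remarks

Under the assumptions of Section 3, retraction at any level $c_n\to\infty$ with $\log c_n=o(n\delta)$ gives exactly the classical pointwise mean square error. This rule requires no knowledge of $g(x)$. If $g$ and $rg$ have $s$ continuous derivatives near $x$, Taylor's formula gives $A_n=O(\delta^{2s}+(n\delta)^{-1})$. The factor $c_n^2$ in the pointwise bound of [12] can then be dropped. For $\delta$ proportional to $n^{-1/(1+2s)}$, the level may be as large as $\exp(an^{2s/(1+2s)})$ with a small enough $a>0$.

Some normalization of the kernel is needed in Sections 4 and 5, since stretching a kernel by a factor multiplies $I(K)$ by that factor. With support $[-1,1]$, the expected number of observations in the window is asymptotically $\nu=2n\delta g(x)$. No regular kernel of order $s$ retains mean square consistency when $\liminf\,(\log c_n)/\nu>I_s/2$. The kernel $K_s^*$ retains even the classical formula when $\limsup\,(\log c_n)/\nu<I_s/2$. For large $s$, the dividing value $I_s/2$ is about $1.224/s$.

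The kernel $K_s^*$ is best for the critical level, and not for the term $A_n$. For example, $\int(K_4^*)^2=13/8$, against $9/8$ for the minimum variance kernel of order four. The two terms in (3.2) thus favor different kernels.

The results on the mean square error concern a fixed point at which $g$ is positive. They do not cover errors integrated over regions where $g$ tends to zero. Nor do they cover kernels of unbounded support, or unequal windowwidths in the numerator and denominator.

## REFERENCES

[1] Agler, J. and McCarthy, J. E. (2021). The Krzyż conjecture and an entropy conjecture, *J. Anal. Math.*, **144**, 207–226.

[2] Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean, *Ann. Math. Statist.*, **31**, 1015–1027.

[3] Borwein, J. M. and Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems, *SIAM J. Control Optim.*, **29**, 325–338.

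[4] Comte, F. and Marie, N. (2021). On a Nadaraya–Watson estimator with two bandwidths, *Electron. J. Statist.*, **15**, 2566–2607.

[5] Doukhan, P. and Lang, G. (2009). Evaluation for moments of a ratio with application to regression estimation, *Bernoulli*, **15**, 1259–1286.

[6] Gasser, T., Müller, H.-G. and Mammitzsch, V. (1985). Kernels for nonparametric curve estimation, *J. R. Statist. Soc. B*, **47**, 238–252.

[7] Hall, P. and Marron, J. S. (1997). On the role of the shrinkage parameter in local linear smoothing, *Probab. Theory Related Fields*, **108**, 495–516.

[8] Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming, *Ann. Statist.*, **37**, 2278–2300.

[9] Lei, J. and Zhang, T. (2026). Proof of the Agler–McCarthy entropy conjecture, arXiv:2605.03949.

[10] Louani, D. (1998). Large deviations limit theorems for the kernel density estimator, *Scand. J. Statist.*, **25**, 243–253.

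[11] Mokkadem, A., Pelletier, M. and Thiam, B. (2008). Large and moderate deviations principles for kernel estimators of the multivariate regression, *Math. Methods Statist.*, **17**, 146–172.

[12] Singh, R. S. and Ahmad, M. (1987). Modified nonparametric kernel estimates of a regression function and their consistencies with rates, *Ann. Inst. Statist. Math.*, **39**, 549–562.

[13] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence.
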